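# Competitive Collaborative Video Caching with Video-Dependent Sizes and Delays Using a Little Spare Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online video caching across $N$ small-cell base stations (SBSs) that can obtain videos from one another or from a remote server. Each video has its own size, remote cost, and cost per unit of network distance. We give a randomized algorithm that uses $(1+\epsilon)C_i+O(s)$ space at SBS $i$, where $s$ is the largest video size. On any request sequence fixed in advance, we compare it with the best offline schedule for capacities $C_i$. Its competitive ratio is $O(\log(1/\epsilon))$ for a single cluster of equidistant SBSs, and $O(\log^2N\log(1/\epsilon))$ on every metric. These ratios do not depend on the number of videos, the capacities, or the spread of sizes and costs. For a single cluster with capacity $C$ and spare space $\sigma$ per SBS, the optimal ratio is $\Theta(\log(C/\sigma))$ when $\sigma$ lies between a large constant multiple of $s$ and $C/2$. When $\sigma<s/3$, it can be $\Omega(N)$. Our bounds concern delivery cost and memory, not running time.

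## I. Introduction

The cache at a small-cell base station holds only a small part of a video catalog. Neighboring SBSs can compensate by serving each other's users, since a local transfer is usually much faster than a remote one. They must then decide which videos to replicate, which to keep in a single copy, and where to put that copy.

Mahboob, Kar and Chakareski [1] studied this problem with one local delay $d$ and one remote delay $D$. For known popularities, their Collaborative Caching Algorithm (CCA) achieves nearly the optimal delay saving when videos are small relative to the caches. For changing demand, they re-estimate popularities over a time window and measure the resulting delay and reoptimization traffic by simulation. They leave open how to handle delays that depend on the video, and how to adapt to demand without a hand-tuned window.

In this paper, we address both issues through competitive analysis. There is no popularity model, and every transfer is paid for, including those that only rearrange the caches. The main difficulty is that making room at one SBS may displace the last local copy of another video. That copy must be dropped or moved, and moving it may displace further videos whose sizes and costs are unrelated to its own.

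We show that the difficulty depends sharply on spare memory. With less than a third of the largest video to spare per SBS, every randomized algorithm can be forced to lose a factor $\Omega(N)$, even in a single cluster. With room for a constant number of extra videos, the loss in a single cluster is logarithmic in the cache-to-video size ratio and independent of $N$. More spare space reduces it further, at the optimal rate. The algorithm extends to every metric network with an additional factor $O(\log^2N)$, provided each video's local transfer cost is proportional to distance.

## II. Related Work

For one cache, the randomized competitive ratio is logarithmic in the cache size [2], and its dependence on spare memory is known [3]. A logarithmic bound for arbitrary sizes and costs was obtained in [5], following [4].

The version with many caches is called distributed paging [6]. For identical files on a uniform network, a logarithmic ratio is achievable without extra memory [7]. On general networks, [8] obtains a polylogarithmic ratio using polylogarithmically many times the offline memory. That work also handles writes, which we do not consider. On hierarchies of depth $h$, [9] obtains a constant ratio with $O(h)$ times the memory, and shows that $b$ times the memory forces a ratio $\Omega(\log(h/b))$. Without extra memory, some networks force a ratio $\Omega(\log^2N)$ [10]. We know of no earlier polylogarithmic guarantee for cooperating caches with arbitrary file sizes, file-dependent costs and nearly equal memory.

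We build on several known techniques. Our fractional algorithm and its potential function adapt the entropic method for $k$-server [11], in the projection form of [12]. Heavy paths are used as in the depth reduction of [13], and requests are sampled as in page migration [14]. Our rounding is a dynamic version of quasi-uniform sampling [15], [16], with repairs ordered by cost as in [4], [5]. The linear lower bound simulates a nearly uniform metrical task system [17].

The new ingredients are a system of space budgets indexed by subtree and cost class, a rounding that respects two unrelated cost orders, and a placement rule whose space overhead does not accumulate over levels or classes.

## III. Model and Formulation

There are $N\ge2$ SBSs with integer capacities $C_i$, and a metric $\rho$ on them. Each video $k$ in a finite catalog has an integer size $1\le s_k\le s$. Delivering it to SBS $i$ costs $d_k\rho(i,j)$ from an SBS $j$ that holds it, where $d_k>0$. Delivery from the remote server, which holds everything, costs $D_k(i)>0$. We assume

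$$|D_k(i)-D_k(j)|\le d_k\rho(i,j).\tag{1}$$

This permits location-independent remote costs, as well as a separate origin for each video. In a *single cluster*, $\rho(i,j)=1$ for $i\ne j$ and $D_k(i)=D_k$. This is the network of [1], with an arbitrary triple $(s_k,d_k,D_k)$ for each video.

Requests $(i,k)$ arrive one at a time and are served from the cheapest source. Between requests, copies may be deleted for free or created. Creating a copy costs $\beta_k\ge1$ times the delivery cost from the source used. The factor $\beta_k$ lets a full transfer cost more than a playout delay. Videos are stored whole, caches start empty, and capacity limits hold at all times.

Let OPT be the least total cost of an offline schedule with capacities $C_i$. A randomized online algorithm is *$\alpha$-competitive* if, on every sequence fixed in advance, its expected cost is at most $\alpha\,\mathrm{OPT}$ plus a term independent of the sequence.

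## IV. Algorithm and Analysis

After preprocessing, the algorithm handles each request in three phases. It updates fractional space budgets, chooses the videos that each group of caches should retain, and places them. All proofs are in the Appendix.

### A. Preprocessing

**Forced requests.** Each request for video $k$ is sampled independently with probability $1/\beta_k$. Unsampled requests change nothing. A sampled request $(i,k)$ *forces* a copy of $k$ into cache $i$. In this forced problem we count only copying costs, absorb $\beta_k$ into $d_k$ and $D_k(i)$, and give the offline schedule capacities $C_i+s$.

**Tree.** Every $N$-point metric has a random dominating ultrametric in which each distance has expected stretch $O(\log N)$ [18]. We sample one, unless $\rho$ is already an ultrametric, and round its distances up to powers of 16.

The SBSs are now the leaves of a tree whose internal nodes have at least two children. The distance between two leaves is the label $\Delta_v$ of their lowest common ancestor. Labels fall by a factor of at least 16 from parent to child, and leaves have label 0. We write $u\preceq v$ if $u$ is in the subtree of $v$. Let $w_v$ be the label of the parent of $v$, and let $C(v)=\sum_{i\preceq v}(C_i+s)$.

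At each internal node, one child with the most leaves is *heavy* and the others are *light*. Let $G\le\log_2N$ be the largest number of light nodes on a root-to-leaf path.

**Classes and homes.** Round $d_k/s_k$ up to a power of 16. After a change of units, $d_k=s_k16^{\ell_k}$, with *class* $\ell_k\in\{1,\dots,L\}$.

The maximal nodes $v$ with $d_k\Delta_v\le\min_{i\preceq v}D_k(i)$ partition the SBSs. We treat $k$ as a separate video in each part. Every video then has a *home* $t_k$, and is requested and stored only below it. We raise its remote cost to $D_k=\max_{i\preceq t_k}D_k(i)$, so that

$$d_k\Delta_{t_k}\le D_k.\tag{2}$$

Video $k$ is *mobile at* $v$ if $v\prec t_k$.

### B. Collaborative Caching for Arbitrary Sizes and Delays

**Phase I (Fractional Budgets):** We maintain the following counters. The last column gives their meaning for an actual placement.

| Counter | Weight | Meaning |
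|---|---|---|
| $p(v,k)$, for $v\preceq t_k$ | $d_kw_v$, or $D_k$ if $v=t_k$ | 1 if $k$ is held below $v$, and 0 otherwise |
| $q(v,k)$, for internal $v\preceq t_k$ | $d_k\Delta_v$ | Number of child subtrees holding $k$, beyond the first |
| $a_\ell(v)$, for light $v$ | $16^\ell w_v$ | $C(v)$ minus the size of the distinct videos below $v$ that are mobile at $v$ and have class at least $\ell$ |

Define

$$m_\ell(v)=\sum_{\ell_k=\ell,\ v\prec t_k}s_kp(v,k),\qquad e_\ell(v)=\sum_{\ell_k\ge\ell,\ v\preceq t_k}s_kq(v,k)+\sum_{\ell_k\ge\ell,\ t_k=v}s_kp(v,k),$$

where $q=0$ at leaves. At the root $r$, set $a_\ell(r)=C(r)$. Working downward in the tree and in $\ell$, define

$$b_{L+1}(v)=C(v),\qquad b_\ell(v)=\min\{a_\ell(v),\ b_{\ell+1}(v)-m_\ell(v)\},\tag{3}$$

$$a_\ell(u)=b_\ell(v)-e_\ell(v)-\sum_{u'\text{ light child of }v}a_\ell(u')\quad\text{for the heavy child }u\text{ of }v.\tag{4}$$

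The counters must satisfy

$$\sum_{u\text{ child of }v}p(u,k)\le1+q(v,k)\quad(v\preceq t_k\text{ internal}),\qquad e_1(i)\le b_1(i)\quad(i\text{ a leaf}).\tag{5}$$

We maintain them using a general lemma. Consider finitely many counters $z$, each with a positive weight and a positive integer bound $n_z$. A *rule* is an inequality $\sum_z\mu_z z\le\kappa+z_0$, where $\mu_z,\kappa$ are nonnegative integers and the *head* $z_0$ is a counter or is absent. The system has *height* $H$ if the counters can be given heights in $\{1,\dots,H\}$ so that every counter on the left of a rule is higher than its head.

A request names some counters that have bound 1 and are not heads. After each request, an offline solution assigns integers $0\le z\le n_z$ that obey the rules and equal 1 on the named counters. The cost of a solution is its weighted total variation.

**Lemma 1.** *For a system of height $H$ and $0<\delta<1/4$, a deterministic online algorithm maintains nonnegative real values obeying the rules. Counters that are not heads respect their bounds, and named counters are at least $1-2\delta$. Its cost is at most $4H\ln(1/\delta)$ times that of any offline solution, plus a term independent of the requests.*

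The Appendix shows that (5) is a system of height $G+2$. A forced request $(i,k)$ names $p(v,k)$ for all $i\preceq v\preceq t_k$. Put $\theta=1+\epsilon$, and choose $\delta$ so that $1-8\delta=1/\theta$. The *allowance*

$$c_\ell(v)=\theta\,(C(v)-b_\ell(v))$$

is the space at $v$ for mobile videos of class at least $\ell$.

**Phase II (Rounding):** The budgets are ordered by $d_k/s_k$, whereas the cost of dropping a video altogether is governed by $D_k$. The next lemma handles both orders.

A *ticket* $t$ has a size $0<s_t\le s$, a weight $\omega_t>0$, a real position and a value $\xi_t\in(0,1]$. Its *grade* is $\lfloor\log_2(\omega_t/s_t)\rfloor$. A *quadrant* is the set of live tickets with position at most one given number and grade at least another.

**Lemma 2.** *Suppose tickets are created and destroyed by a fixed sequence revealed online. A randomized online rule marks tickets irrevocably, with expected total marked weight $O(\sum_t\omega_t\xi_t)$. With probability one, after every event, the unmarked tickets in each quadrant $Q$ have total size at most*

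$$\sum_{t\in Q}s_t(1-\xi_t)+\Gamma,$$

*where $\Gamma$ is an absolute constant times $s$.*

Let $\hat x(v,k)$ be the largest value of $1-p(v,k)$ since that counter was last named, with $\hat x=1$ before it is first named. Set $\xi(v,k)=0$ if $\hat x<4\delta$. Otherwise, round $\hat x$ up to a power of two to obtain $\xi(v,k)$.

For each internal $v\preceq t_k$, a child minimizing $\xi(u,k)$ is *primary* for $k$, and the other children are *secondary*. We process changes of $\xi$ one at a time and keep the old primary in case of a tie.

Each node $v$ runs Lemma 2 on two systems of tickets:

- The first has a ticket for each pair $(v,k)$ with $k$ mobile at $v$. Its value is $\xi(v,k)$ and its position is $\ell_k$.
- The second has a ticket of value $\min\{1,2\xi(u,k)\}$ for each pair $(u,k)$ with $u$ a secondary child of $v$. It also has a ticket of value $\xi(v,k)$ for each pair $(v,k)$ with $t_k=v$. Positions are $-\ell_k$.

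A ticket has size $s_k$ and the weight of its pair's counter $p$. It is replaced whenever its value or role changes, and tickets of value zero are omitted.

We keep a set $P_v$, initially empty. At the end of a step, we add the requested video $k$ if $p(v,k)$ was named. We then remove every $k$ for which the pair $(v,k)$ has a marked live ticket. Let $n(v,k)$ be the number of children $u$ of $v$ with $k\in P_u$.

**Phase III (Placement):** Each node $v$ receives a set $Q_v$ of videos mobile at $v$, with $Q_r=\emptyset$. It is responsible for

$$R_v=Q_v\cup\{k\in P_v:t_k=v\}.$$

SBS $i$ stores $R_i$. For a child $u$ of $v$, the set $Q_u$ consists of *residents* and *guests*, and is initially empty. Let $\mathrm{ex}_\ell(u)$ be the size of its videos of class at least $\ell$, minus $c_\ell(u)$. Internal nodes $v$ are processed from the root downward as follows.

1. At each child $u$, remove the residents not in $P_u$. If the request $(i,k)$ has $i\preceq u\prec t_k$, make $k$ a resident of $u$.
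2. While some $k$ is resident at more than $(n(v,k)-1)^++\mathbf 1[k\in R_v]$ children, remove it from one of them.
3. The guests are now the videos of $R_v$ that are resident at no child. Continuing guests keep their hosts, new guests are unassigned, and former guests give up their guest places.
4. For $\ell=L,\dots,1$, do the following. While a child $u$ with $\mathrm{ex}_\ell(u)>2\Gamma+4s$ hosts a guest of class $\ell$, unassign that guest. Then assign the unassigned guests of class $\ell$ one at a time, each to a child with the smallest $\mathrm{ex}_\ell$.

Our main guarantee is the following.

**Theorem 1.** *There is an absolute constant $A\ge1$ such that, for every instance of Section III and every $0<\epsilon\le1/2$, the algorithm never uses more than $(1+\epsilon)C_i+As$ space at SBS $i$. Its competitive ratio is*

*(a) $O(\log(1/\epsilon))$ in a single cluster;*

*(b) $O(\min\{h,\log N\}\log(1/\epsilon))$ if $\rho$ is an ultrametric with $h$ distinct nonzero distances;*

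*(c) $O(\log^2N\log(1/\epsilon))$ for every metric $\rho$.*

*The implied constants are absolute.*

### C. Distributed Implementation

The placement is determined by the sampled requests and the random seed. Suppose the SBSs share the seed and learn the sampled requests in a common order. Each can then compute the whole placement and carry out its own part, as in [1]. Unlike CCA, the algorithm needs these requests to be announced as they occur. Phase I solves a convex program with exponentially many constraints, and we make no claim about running time.

## V. Performance Limits

We now show that both the logarithmic ratio and the additive space term are necessary. Consider a single cluster in which every offline cache has capacity $C$ and every online cache has capacity $C+\sigma$. Let $\alpha^*$ be the best ratio that randomized algorithms can guarantee over all catalogs with sizes at most $s$.

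**Theorem 2.**

*(a) If $2As\le\sigma\le C/2$, then $\alpha^*=\Theta(\log(C/\sigma))$, uniformly in $N$.*

*(b) If $s$ is divisible by 3, $C\ge s$ is a multiple of $s/3$, and $0\le\sigma<s/3$, then $\alpha^*=\Omega(N)$.*

*Both lower bounds hold with $\beta_k=1$ and $d_k\le D_k$ for all $k$.*

Part (b) holds however large $C/s$ is. Thus small videos, which suffice for the static guarantee of [1], do not by themselves make the online problem easy.

## VI. Conclusion

We gave a competitive algorithm for collaborative caching with video-dependent sizes and costs, using slightly enlarged caches. For a single cluster of equal caches, it attains the optimal ratio up to a constant factor once each cache has room for a sufficiently large constant number of extra videos.

Two questions remain. The first is the correct dependence on $N$ in general networks. The second is what can be achieved when different videos have metrics that are not proportional to one another.

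## Appendix

We write $V(z)$ for the total variation of $z$ over time, and "const" for a term independent of the request sequence.

### Proof of Lemma 1

**Encoding.** In order of decreasing height, enlarge the bounds of heads so that $n_{z_0}\ge\sum_z\mu_zn_z$ in every rule. Give counter $z$ the coordinates $x_{z,1},\dots,x_{z,n_z}$, and let its value be $\sum_j(1-x_{z,j})$. A coordinate $e$ inherits the weight $\omega_e$ and height $h_e$ of its counter.

For each rule, let $B$ be the multiset containing $\mu_z$ copies of each coordinate of $z$. For every submultiset $S\subseteq B$ with $|S|>\kappa$, impose

$$\sum_{e\in S}x_e\ge\sum_{j=1}^{|S|-\kappa}x_{z_0,j}.\tag{6}$$

If there is no head, the right side is $|S|-\kappa$. Also impose $x_e\ge\delta$ on all coordinates, and $x_e\le2\delta$ on the currently named ones.

Start with all coordinates equal to 1. At each request, move from the old point $x'$ to the feasible point $x$ minimizing

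$$\mathcal D(x\|x')=\sum_e\omega_e\big(x_e\ln(x_e/x'_e)-x_e+x'_e\big).$$

Encode the offline solution by $y_{z,j}=\delta$ for $j\le z$ and $y_{z,j}=1$ otherwise. By the rule, at most $\kappa+z_0$ entries of $S$ equal $\delta$, taking $z_0=0$ if there is no head. The left side of (6) therefore has at least as many terms, and at least as many ones, as the right side. So $y$ is feasible.

We claim that $x\le1$, given $x'\le1$. Truncating coordinates at 1 preserves (6): apply (6) to the entries of $S$ that were at most 1, and note that each remaining entry pays for one further term on the right. Truncation also lowers the objective, which proves the claim. Taking $S=B$ in (6) now shows that the counter values obey the rule. If $|B|\le\kappa$, the rule is automatic.

**Movement.** The optimality conditions give

$$\omega_e\ln(x_e/x'_e)=\lambda_e^+-\lambda_e^--\gamma_e.$$

Here $\lambda_e^+$ sums, with multiplicity, the nonnegative multipliers of $x_e\ge\delta$ and of the constraints (6) with $e$ on the left. The term $\lambda_e^-$ sums those with $e$ on the right, and $\gamma_e$ is the multiplier of $x_e\le2\delta$. Since $x_e-x'_e\le x_e\ln(x_e/x'_e)$, the weighted increase in this step is at most $\sum_e\lambda_e^+x_e$.

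Constraints with positive multipliers are tight, and heights on the left exceed that of the head. Hence

$$\sum_eh_ex_e(\lambda_e^+-\lambda_e^-)\ge\sum_e\lambda_e^+x_e.$$

Put $\Psi(x)=\sum_eh_e\omega_ex_e$. Each summand of $\mathcal D$ is nonnegative, so

$$\sum_eh_e\omega_ex_e\ln(x_e/x'_e)\le\Psi(x)-\Psi(x')+H\mathcal D(x\|x').$$

Together these give

$$\sum_e\lambda_e^+x_e\le\Psi(x)-\Psi(x')+H\mathcal D(x\|x')+2\delta H\sum_e\gamma_e.$$

Since $y$ is feasible and equals $\delta$ on named coordinates, complementary slackness also gives

$$\mathcal D(y\|x')-\mathcal D(y\|x)-\mathcal D(x\|x')=\sum_e(y_e-x_e)(\lambda_e^+-\lambda_e^--\gamma_e)\ge\delta\sum_e\gamma_e.$$

The weighted increase is therefore at most

$$\Psi(x)-\Psi(x')+2H\big(\mathcal D(y\|x')-\mathcal D(y\|x)\big).$$

All coordinates lie in $[\delta,1]$. There $\Psi$ and $\mathcal D$ are bounded, and $|\partial\mathcal D(y\|x)/\partial y_e|\le\omega_e\ln(1/\delta)$. Summing over time bounds the total increase by $2H\ln(1/\delta)$ times the offline cost, plus const. The total decrease exceeds the total increase by at most const. ∎

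### Proof of Lemma 2

**One halving step.** First ignore sizes and values, and let a ticket of grade $j$ cost $2^j$. Fix $0<\eta\le1/4$ and put $S=\ln(4/\eta)/(8\eta)$. We select tickets irrevocably so that every quadrant $Q$ has *deficit*

$$|Q|/2-\#\{\text{selected tickets in }Q\}\le S.$$

Select each new ticket by an independent coin of probability $1/2+\eta$. After a ticket of grade $j$ is created or destroyed, examine the grades $j'=j,j-1,\dots$ in turn. If some quadrant with grade threshold $j'$ has deficit above $S$, select an unselected live ticket of grade $j'$ with the smallest position. Call this a repair.

An event raises deficits by at most $1/2$, and only for thresholds at most $j$. Suppose all thresholds above $j'$ have been restored. A violated quadrant with threshold $j'$ must contain an unselected ticket of grade $j'$, since otherwise its deficit would be at most that of its subquadrant with threshold $j'+1$. It therefore contains the ticket chosen in the repair, which lowers its deficit by 1. So one repair restores all quadrants with threshold $j'$.

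A repair at $j'$ requires some quadrant with that threshold to have deficit above $S$ when only the coins are counted. Fix the event and $j'$, and scan the tickets by position. This deficit is a random walk with steps $+1/2$ and $-1/2$, of probabilities $1/2-\eta$ and $1/2+\eta$. It exceeds $S$ with probability at most

$$\left(\frac{1-2\eta}{1+2\eta}\right)^{2S}\le e^{-8\eta S}=\eta/4.$$

The two events of a ticket of grade $j$ thus cause expected repair cost at most $2(\eta/4)2^{j+1}=\eta2^j$. The expected selected cost is at most $1/2+2\eta$ times the total cost.

**Iteration.** Group the tickets by size into ranges $(s'/2,s']$, for $s'=s,s/2,\dots$. Within a group, weights are proportional to the costs above, up to a factor of 4.

A ticket enters at the largest level $a\ge0$ with $2^{-a}\ge\min\{1,2\xi_t\}$, so $2^{-a}\le4\xi_t$. Each level $a\ge1$ runs the halving step with $\eta_a=1/(4a^2)$ and the corresponding $S_a$. A selected ticket also joins level $a-1$ until it is destroyed. Tickets at level 0 are marked.

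The input to each level is independent of that level's coins. Since $\prod_a(1+4\eta_a)<\infty$, the expected marked weight is $O(\sum_t\omega_t\xi_t)$.

Fix a quadrant. Let $f_a$ count its tickets in the group that entered at level $a$, and let $n_a$ count those present at level $a$. Then $n_{a-1}\ge f_{a-1}+n_a/2-S_a$, so

$$n_0-f_0\ge\sum_{a\ge1}2^{-a}f_a-\sum_{a\ge1}2^{1-a}S_a.$$

The last sum is an absolute constant. Tickets entering at a level $a\ge1$ have $2^{-a}\ge2\xi_t$, and the others are marked at once. Multiplying by $s'/2$ shows that the marked size in the group is at least $\sum_ts_t\xi_t-O(s')$. The errors sum to $O(s)$ over all groups. ∎

### Proof of Theorem 1

**Step A: Preprocessing.** Suppose the current request would cost $c$ to serve. It is sampled with probability $1/\beta_k$. In that case, (1) and the triangle inequality show that bringing the video to its SBS costs at least $\beta_kc$. Hence our expected service cost is at most our expected copying cost.

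An offline schedule for the forced problem can follow OPT and make a temporary copy for each sampled request. It needs capacities $C_i+s$ and has expected cost at most OPT.

Passing to the tree and rounding $d_k$ only raise costs. They raise the offline cost by a constant factor for ultrametrics, and by $O(\log N)$ in expectation otherwise.

By (1), remote costs within a home differ by a factor of at most 2. If the home is not the root, its maximality and (1) give $D_k\le2d_kw_{t_k}$. A copy entering the home from outside can therefore be replaced by a remote fetch at no more than twice the cost.

Let $\mathrm{OPT}'$ be the optimum of the resulting forced problem. Since $1\le G\le\log_2N$, and $G\le h$ in case (b), it suffices to prove the space bound and the cost bound $O(G\log(1/\epsilon))\,\mathrm{OPT}'+\text{const}$.

**Step B: The counters are cheap.** Fix a leaf $i$, and let $v_0$ be the top of the heavy path containing it. Unroll (3) and (4). The quantity $b_1(i)-e_1(i)$ is a minimum of finitely many expressions. Each is a constant $C(v)$ or a counter $a_\ell(v_0)$, minus a nonnegative integer combination of counters. The subtracted counters have type $p$, type $q$, or type $a$ at light children of nodes on the path.

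Thus (5) is a system of rules. Give $a_\ell(v)$ height equal to the number of light nodes from the root to $v$. Give each $q$ height $G+1$ and each $p$ height $G+2$. These heights meet the requirement of Lemma 1.

Assign the counters their meanings in the optimal offline placement. For every node, put

$$b^*_\ell(v)=C(v)-\sum_{\ell_k\ge\ell,\ v\prec t_k}s_kp(v,k).$$

At internal nodes $v\preceq t_k$ we have $\sum_up(u,k)=p(v,k)+q(v,k)$, where $u$ ranges over the children. Therefore

$$b^*_\ell(v)=b^*_{\ell+1}(v)-m_\ell(v),\qquad\sum_ub^*_\ell(u)=b^*_\ell(v)-e_\ell(v).$$

The recursion thus gives $b=b^*$. Moreover, $b_1(i)-e_1(i)$ is the free space at SBS $i$, so (5) holds.

By the geometric growth of labels and (2), a copying operation raises counters $p$ of total weight at most three times its cost. The weighted variation of the $p$ is therefore $O(\mathrm{OPT}')$. That of the $q$ is no larger. That of the $a$ is at most twice as large, because

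$$\sum_{\ell\le\ell_k}16^\ell s_k\le2d_k.\tag{7}$$

By Lemma 1, the weighted variation $F$ of the online counters satisfies

$$F\le O(G\log(1/\epsilon))\,\mathrm{OPT}'+\text{const}.\tag{8}$$

From now on, all counters have their online values.

Let $W=\sum_{v\ne r}\sum_\ell16^\ell w_vV(b_\ell(v))$. The variation of a minimum is at most the sum of the variations. In (3) and (4), the terms $b_{\ell+1}(v)$ contribute at most $W/16$ to $W$. So do the terms $b_\ell(v)$ passed to heavy children, since $b_\ell(r)$ is constant. All other terms contribute $O(F)$, by (2) and (7). Hence $W=O(F)$, and

$$\sum_{v\ne r}\sum_\ell16^\ell w_vV(c_\ell(v))=O(F).\tag{9}$$

**Step C: The sets $P_v$ are cheap.** Between consecutive namings of $p(v,k)$, the nonzero values of $\xi(v,k)$ are increasing powers of two. Their sum is less than $4\hat x$, where $\hat x$ is the final running maximum. If there is such a value, then $\hat x\ge4\delta$, and $p(v,k)$ has varied by at least $\hat x-2\delta\ge\hat x/2$. Summing the old and new values over all changes of $\xi(v,k)$ thus gives $O(V(p(v,k)))+\text{const}$.

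A change of $\xi(u,k)$ may also change the primary and create a ticket for the former primary. That child is either $u$ itself, or has $\xi$ at most the old $\xi(u,k)$. Its ticket has the same weight as those of $(u,k)$, and can be charged to the same change.

By Lemma 2, the expected marked weight is $O(F)+\text{const}$. Naming a pair sets its $\xi$ to zero and destroys its tickets. So the requested video belongs to $P_v$ at every named node, and each removal from a set $P_v$ can be charged to a different marked ticket. Let $Z$ be the total weight of insertions into the sets $P_v$, using the weights of the counters $p$. Then

$$\mathbb E Z\le O(F)+\text{const}.\tag{10}$$

**Step D: The sets $P_v$ are small.** By definition, $1-\xi\le\theta p$ and $1-p\le\max\{4\delta,\xi\}$.

In the first ticket system, grade increases strictly with class, so every interval of classes is a quadrant. Lemma 2 and (3) give, for $\ell\le\ell'\le L+1$,

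$$\sum_{k\in P_v,\ v\prec t_k,\ \ell\le\ell_k<\ell'}s_k\le c_\ell(v)-c_{\ell'}(v)+\Gamma.\tag{11}$$

For the second system, fix $v$ and $k$, and let $J$ be the set of secondary children with $\xi(u,k)<1/2$. If $J$ is nonempty, apply (5) to $J$ and the primary child. The primary has the smallest $\xi$, so

$$q(v,k)\ge\sum_{u\in J}\big(1-2\max\{4\delta,\xi(u,k)\}\big)\ge(1-8\delta)\sum_{u\in J}(1-2\xi(u,k)).$$

The resulting bound is trivial if $J$ is empty. At least $(n(v,k)-1)^+$ secondary children have $k\in P_u$. Lemma 2 therefore gives

$$\sum_{\ell_k\ge\ell,\ v\preceq t_k}s_k(n(v,k)-1)^++\sum_{k\in P_v,\ \ell_k\ge\ell,\ t_k=v}s_k\le\theta e_\ell(v)+\Gamma.\tag{12}$$

**Step E: The placement is feasible.** The requested video belongs to $R_{t_k}$. Going down the request path, it becomes a resident of each next node, and step 2 does not remove it. It thus reaches the requesting SBS. Also, every video of $R_v$ belongs to some child's $Q_u$, and hence is stored below $v$.

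We prove from the root downward that $\mathrm{ex}_\ell(v)\le3\Gamma+4s$ for all $\ell$. At the root, the excess is zero. Suppose the bound holds at an internal node $v$. By (3) and (4),

$$\sum_uc_\ell(u)\ge c_\ell(v)+\theta e_\ell(v).$$

During step 4, video $k$ lies in at most $(n(v,k)-1)^++\mathbf 1[k\in R_v]$ of the children's sets. Hence (12) gives $\sum_u\mathrm{ex}_\ell(u)\le4\Gamma+4s$. There are at least two children. A child receiving a guest of class $\ell$ therefore has $\mathrm{ex}_\ell\le2\Gamma+2s$ before the assignment, and

$$\mathrm{ex}_\ell\le2\Gamma+3s\tag{13}$$

after it.

Fix a child $u$ and a class $\ell$. Let $\ell'\ge\ell$ be the lowest class with a guest at $u$, or $L+1$ if there is none. Step 4 ensures $\mathrm{ex}_{\ell'}(u)\le2\Gamma+4s$, where $\mathrm{ex}_{L+1}=0$. The videos of $Q_u$ with class in $[\ell,\ell')$ are residents, and so belong to $P_u$. By (11), $\mathrm{ex}_\ell(u)\le3\Gamma+4s$. This completes the induction.

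At a leaf, (12) and (5) now bound the size of $R_i$ by

$$c_1(i)+\theta e_1(i)+4\Gamma+4s\le\theta(C_i+s)+4\Gamma+4s=:\widehat C_i.$$

**Step F: The placement is cheap.** For a changing set of videos, let $I(\cdot)$ be the sum of $d_k$ over its insertions. Fix an internal node $v$. Let $\pi_v$ be this sum over the insertions of videos mobile at $u$ into $P_u$, for all children $u$. Let $\chi_v=\sum_u\sum_\ell16^\ell V(c_\ell(u))$.

Let Add and Rem be the sums of $d_k$ over additions and removals of residents. Define Put and Out in the same way for assignments and unassignments in step 4.

Removals in step 1 total at most $\pi_v$. A removal in step 2 requires the bound in that step to have fallen, through a removal from some $P_u$ or from $R_v$. A video becomes a guest only by entering $R_v$ or ceasing to be a resident. Thus

$$\mathrm{Rem}\le2\pi_v+I(R_v),\qquad\mathrm{Add}\le\mathrm{Rem}+\text{const},\qquad\mathrm{Put}\le I(R_v)+\mathrm{Rem}+\mathrm{Out}.$$

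To bound Out, use the potential

$$\Phi_\ell=\sum_u\big(\mathrm{ex}_\ell(u)-2\Gamma-3s\big)^+,$$

which is initially zero. Unassigning a guest $k$ of class $\ell$ in step 4 lowers it by $s_k$. By (13), assigning such a guest does not raise it. It rises only when an allowance $c_\ell(u)$ falls, a resident of class at least $\ell$ is added, or a guest of class above $\ell$ is assigned. Each rise is at most the amount of space involved. Multiplying by $16^\ell$ and summing gives

$$\mathrm{Out}\le\chi_v+\tfrac{16}{15}\mathrm{Add}+\tfrac1{15}\mathrm{Put}.$$

These inequalities imply

$$\sum_uI(Q_u)\le\mathrm{Add}+\mathrm{Put}\le5I(R_v)+7\pi_v+2\chi_v+\text{const}.$$

Multiply by $\Delta_v$ and sum over $v$. Write $X=\sum_{u\ne r}w_uI(Q_u)$. Using $\Delta_v\le w_v/16$ for mobile videos, (2) for videos at home, and (9), we obtain

$$X\le\tfrac5{16}X+O(Z+F)+\text{const}.\tag{14}$$

Now consider a new copy of $k$ at SBS $i$. Let $u$ be the highest node such that $k$ enters $R_{u'}$ in this step for all $i\preceq u'\preceq u$. If $u=t_k$, fetch the video remotely and charge $D_k$ to its insertion into $P_u$.

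Otherwise, let $v$ be the parent of $u$. Video $k$ entered $Q_u$ as the requested video or as a guest, so $k\in R_v$. By the choice of $u$, it was already in $R_v$ before this step. Copy it from an old copy below $v$, and charge at most $d_kw_u$ to its insertion into $Q_u$.

At most one child of any node gains a given video in one step, so no insertion is charged twice. The total copying cost is at most $X+Z$. Equations (8), (10) and (14) give the required bound.

**Step G: Space during transfers.** Delete each obsolete copy as soon as no pending transfer uses it as a source. While transfers remain, some destination $i$ has load at most $\widehat C_i$. Otherwise, by Step E, every destination would hold more obsolete data than it has yet to receive. This is impossible, since the obsolete copies are sources of distinct pending transfers of the same sizes.

We always perform a transfer to such a destination. Loads then never exceed $\widehat C_i+s=(1+\epsilon)C_i+O(s)$. ∎

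### Proof of Theorem 2

By Yao's principle, it suffices to prove the lower bounds for deterministic algorithms on arbitrarily long random sequences.

**Part (a).** The upper bound is Theorem 1(a) with $\epsilon=\sigma/(2C)$.

The lower bound is the standard paging argument [2], [3]. Put $n=\lfloor C/s\rfloor$ and $g=\lceil\sigma/s\rceil$. Take $K=n+2g$ videos of size $s$ with $d_k=D_k=1$, and request them independently and uniformly at one SBS. The online cache holds at most $n+g$ videos, so each request costs at least $g/K$ in expectation.

Cut the sequence into blocks, each ending once it contains $n$ distinct videos. The offline schedule pays at most $2g$ per block after the first. The expected block length is

$$\sum_{j=0}^{n-1}\frac K{K-j}\ge K\ln\frac{K+1}{2g+1}.$$

The ratio is therefore at least $\frac12\ln\big(1+\frac n{2g+1}\big)\ge\frac12\ln\big(1+\frac C{10\sigma}\big)$.

**Part (b).** We may assume that $N$ is large. Measure space in units of $s/3$. All sizes below are integers, so the spare space cannot be used.

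Let $m=\lfloor N/2\rfloor$. Choose a family $\mathcal F$ of $2^{\Omega(N)}$ sets of $m$ SBSs, with $|S\setminus S'|\ge N/16$ for distinct members. A greedy choice works, since a Hamming ball of radius $N/8$ has at most $2^{0.55N}$ points. The catalog is as follows, where $\gamma>0$ is small.

| Videos | Size | $d_k$ | $D_k$ |
|---|---|---|---|
| $m$ anchors | 2 | 1 | $N^2$ |
| One probe | 3 | $\gamma$ | $N^2$ |
| One pin and $C-3$ fillers | 1 | $\gamma$ | $\gamma$ |

A *test* of an $m$-set $S$ consists of $\lceil N^2/\gamma\rceil$ rounds. Each round requests every filler at every SBS, and the pin at every SBS outside $S$. For $\mathcal A\subseteq\mathcal F$, a *sweep* tests every $m$-set not in $\mathcal A$, and a *stage* consists of $N^2$ sweeps.

An *epoch* starts with $\mathcal A=\mathcal F$. It alternates a stage with the removal of a uniformly random member of $\mathcal A$, until it has run a stage with $\mathcal A=\{S^*\}$. It ends by requesting each anchor and the probe once. Epochs are repeated independently.

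The offline schedule moves the anchors to $S^*$ at the start of the epoch, first deleting the pins and moving the probe aside as needed. For a test of $S$, it puts the probe at an SBS in $S\setminus S^*$ and the pin everywhere outside $S$. The number of tests does not depend on $\gamma$. For small $\gamma$, its cost is therefore $O(N)$ per epoch, apart from the initial loading.

Suppose the online algorithm pays less than $N^2$ in an epoch. Then every anchor and the probe remain in the cluster throughout its stages. In each stage, some sweep involves no copying of an anchor, and every test in that sweep has a round of zero cost. At the start of such a round, all requested fillers and pins are in place. So no SBS holds two anchors, and the probe occupies an SBS of the tested set that holds no anchor.

Let $Y$ be the set of SBSs holding anchors at the end of this sweep. This set can only have shrunk during the sweep. Hence $|Y|\ge m$, and every $m$-subset of $Y$ belongs to $\mathcal A$. Distinct members of $\mathcal F$ cannot differ by a single exchange, so $Y\in\mathcal A$.

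For an arbitrary run, define the *choice* of a stage as the first anchor set in $\mathcal A$ seen at the end of a sweep. If there is none, use a fixed member of $\mathcal A$. Given the past, the next removal hits the choice with probability $1/|\mathcal A|$. The number $J$ of hits in an epoch is thus a sum of independent Bernoulli variables with total mean $\sum_{j=2}^{|\mathcal F|}1/j=\Theta(N)$. By Chebyshev's inequality, $J=\Omega(N)$ with probability at least $1/2$.

If the epoch costs less than $N^2$, each hit forces at least $N/16$ anchor copies before the next choice. The epoch therefore costs at least $\min\{N^2,JN/16\}$, which is $\Omega(N^2)$ in expectation. The ratio is $\Omega(N)$. ∎
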